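\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Convexity for Random Fourier Features in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random Fourier features are needed to reach a given classification error under Massart noise, when the kernel model is well specified. The span of $s$ features contains a classifier with excess error $e^{-\Omega(s)}$. We show that convex risk minimization can fail to find it. For each $s$ we construct one logistic model on which every calibrated convex loss, with every regularization parameter and every feature sampling distribution, has excess error $\Omega(1/s)$. On its own well-specified problems the support vector machine has worst-case excess error $\Omega(1/\sqrt s)$. Both orders are attained, and for logistic regression and the support vector machine they already occur with the Gaussian kernel. Thus $O(\log n)$ plain features support the learning rate $O(\log n/n)$, whereas Lipschitz convex losses need nearly $n$ features and the support vector machine nearly $n^2$. We also find the exact effect of a regularity condition of order $r>1/2$. It leaves the exponents unchanged up to an explicit number of features, beyond which the classification error is exponentially small. It does not improve the worst-case hinge risk, which disproves an earlier claim that $\sqrt n\log n$ features give the $O(1/\sqrt n)$ rate.
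\end{abstract}

\section{Introduction}
Random Fourier features (RFFs) replace a kernel machine trained on $n$ examples by a linear model on $s$ sampled frequencies \citep{rr07}. The replacement pays off when a small $s$ preserves accuracy. For ridge regression, about $\sqrt n$ features are enough \citep{rudi17}, and sufficient counts are also known for quantile and robust regression \citep{wang24,wang26}.

The guarantees for classification are weaker. For Lipschitz losses and plain sampling, they ask for about $n$ features at the learning rate $1/\sqrt n$, and for $n^2$ features at the fast rate $1/n$ available under low noise \citep{rr08,bach17,ltos21}. \citet{li21} argues that a regularity condition of order $r\in[1/2,1]$ lowers these counts to about $n^{1/(2r)}$ and $n^{1/r}$, and asks whether the worst case $r=1/2$ can be sharpened.

There is a good reason to expect a large improvement. These bounds control a surrogate risk, so the features must reproduce the values of the target function. A classifier only needs its sign. If the target lies in the kernel space and the noise is of Massart type, the target has a margin, and $O(\log n)$ features reproduce its sign outside a set of probability $1/n$. One might therefore suspect that the polynomial counts come only from the use of the surrogate risk in the analysis. We show that they come from its use in the algorithm. Our contributions are as follows.
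\begin{itemize}
\item Theorem~\ref{thm:all} gives a single problem on which \emph{all} calibrated convex losses have excess classification error $\Omega(1/s)$, even if an oracle chooses the loss, the regularization and the sampling distribution. The same problem is solved by logistic regression with the exact kernel, and up to error $e^{-\Omega(s)}$ by a linear rule on $s$ plain features.
\item Theorem~\ref{thm:svm} gives the larger bound $\Omega(1/\sqrt s)$ for the support vector machine (SVM). Hence its counts $n$ and $n^2$ cannot be improved at $r=1/2$, even for the classification error. Theorem~\ref{thm:gauss} gives examples with the Gaussian kernel.
\item Theorem~\ref{thm:upper} provides matching upper bounds. Corollary~\ref{cor:count} and Table~\ref{tab} give the resulting number of features, up to constant factors, for every $r\in[1/2,1]$.
\item Proposition~\ref{prop:risk} shows that the risk bounds of \citet{li21} are false for every $r>1/2$.
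\end{itemize}

\section{Background}
\subsection{Classification with Kernels}
Let $P$ be a distribution on $\R^d\times\{-1,1\}$ with marginal $P_x$. Put $\eta(x)=P(y=1\mid x)$ and let $b=\sign(2\eta-1)$ be the Bayes classifier. The excess classification error of a score $f$ is
\[
\cE(f)=\E\big[\,|2\eta(x)-1|\,\one\{b(x)f(x)\le0\}\big].
\]
Ties count as mistakes. Breaking them with a fair coin changes $\cE$ by a factor of at most two.

Training uses a convex loss $l:\R\to\R$ evaluated at $yf(x)$. Such a loss is \emph{calibrated} exactly when it is differentiable at $0$ with $l'(0)<0$ \citep{bjm06}. We call it \emph{$M$-Lipschitz} if its Lipschitz constant is at most $M|l'(0)|$. The hinge loss $(1-u)_+$ has $M=1$, and the logistic loss $\log(1+e^{-u})$ has $M=2$. We write $\E_n$ for the average over $n$ independent examples. The case $n=\infty$ means $\E_n=\E$.

\subsection{Random Fourier Features}
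Let $\psi_v(x)=(\cos\langle v,x\rangle,\sin\langle v,x\rangle)^\top$. We consider kernels
\begin{equation}\label{eq:kernel}
k(x,x')=\int\cos\langle v,x-x'\rangle\,p(dv)=\int\psi_v(x)^\top\psi_v(x')\,p(dv),
\end{equation}
where $p$ is a probability measure, and we identify $v$ with $-v$. The reproducing kernel Hilbert space $\cH$ consists of the functions $\int a(v)^\top\psi_v\,p(dv)$, normed by the least possible $\|a\|_{L_2(p)}$.

A \emph{sampling distribution} is a probability measure $q$ with $p\ll q$. It may depend on $P$ in any way, but not on the training sample. \emph{Plain RFF} is the choice $q=p$. Given independent $v_1,\dots,v_s\sim q$, the space $\tH$ consists of the functions
\[
f_\beta=\frac1{\sqrt s}\sum_{i=1}^s\sqrt{\frac{dp}{dq}(v_i)}\;\beta_i^\top\psi_{v_i},\qquad\beta\in\R^{2s},
\]
normed by the least possible Euclidean length $|\beta|$. We count a sine and cosine pair as one feature.

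\begin{defn}
A function $\tilde f\in\tH$ is an \emph{RFF estimator} for the loss $l$ if no $f\in\tH$ satisfies both $\|f\|_{\tH}\le\|\tilde f\|_{\tH}$ and $\E_nl(yf)<\E_nl(y\tilde f)$.
\end{defn}
This includes every minimizer $\tilde f^\lambda$ of $\E_nl(yf)+\lambda\|f\|_{\tH}^2$ with $\lambda\ge0$, and every minimizer of the empirical risk over a ball centered at $0$. A lower bound for all RFF estimators therefore covers every way of tuning the regularization.

\subsection{Integral Operator \& Leverage Score Sampling}\label{sec:lev}
The operator $Lf=\int k(x,\cdot)f(x)\,P_x(dx)$ on $L_2(P_x)$ has trace one, so its ordered eigenvalues satisfy $\mu_i\le1/i$. Put $d_\lambda=\operatorname{Tr}L(L+\lambda)^{-1}$. \emph{Leverage weighted RFF} takes $dq/dp$ proportional to $\|(L+\lambda)^{-1/2}\psi_v\|_{L_2(P_x)}^2$. By \citet[Proposition~1]{bach17}, if $s\ge5d_\lambda\log(64d_\lambda)$, then with probability at least $3/4$ every $f\in\cH$ lies within $L_2(P_x)$ distance $2\sqrt\lambda\|f\|_{\cH}$ of $\tH$.

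\section{Main Results}
We first give the lower bounds, and then the upper bounds and the role of regularity. We use the following assumptions.
\begin{itemize}
\item[A.1] The kernel has the form \eqref{eq:kernel}.
\item[A.2] The training loss is convex and calibrated.
\item[A.3] The target $\fH$ belongs to $\cH$ with $\|\fH\|_{\cH}\le10$. Moreover $\fH=L^rg$ with $r\in[1/2,1]$ and $\|g\|_{L_2(P_x)}\le R$.
\item[A.4] Almost surely $1/20\le|2\eta(x)-1|\le19/20$.
\end{itemize}
A pair $(k,P)$ satisfying A.1, A.3 and A.4 is a \emph{hinge problem} if $\fH=b$ almost surely. It is a \emph{logistic problem} if $\fH=\log(\eta/(1-\eta))$ almost surely. In either case $\fH$ minimizes the corresponding risk over all measurable functions. We set $\nu=1$ for the hinge loss and $\nu=2$ for the logistic loss.

When $r$ is not mentioned, we take $r=1/2$ and $R=10$, and then the second half of A.3 follows from the first. The numbers in A.3 and A.4 are fixed only for convenience. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ may depend on $r$.

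\subsection{Lower Bounds}
\begin{theorem}\label{thm:all}
Let $s\ge1$.
\begin{itemize}
\item[(a)] For every $\gamma\ge1/2$ there is a logistic problem with $\mu_i\le(5/i)^{2\gamma}$ and the following property. Let $n=\infty$ and let $q$ be any sampling distribution. With probability at least $3/4$, every RFF estimator $\tilde f$ for every loss satisfying A.2 has
\[
\cE(\tilde f)\ge c\,s^{-2\gamma}.
\]
For $n\ge CM^2s^{2+4\gamma}$, the same holds simultaneously for all $M$-Lipschitz losses satisfying A.2.
\item[(b)] There is a logistic problem with $\operatorname{rank}L\le5$ on which, for plain RFF, the same statements hold with the bound $c/s$ and the sample size $n\ge CM^2s$.
\end{itemize}
\end{theorem}

The case $\gamma=1/2$ places no restriction on the spectrum and gives the bound $c/s$. At $n=\infty$ the loss need not be Lipschitz or monotone, so the exponential and squared losses are included.

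The problem consists of a bulk and a few rare points. To classify the rare points, a score must put weight on a group of features whose contributions cancel on the bulk. The exact kernel achieves this cancellation, but $s$ sampled features leave a symmetric perturbation of size at least $1/\sqrt s$, up to a constant. The perturbation almost never changes a sign. A convex loss nevertheless charges about $1/s$ times its curvature for it, and prefers to give up rare points of mass $c/s$. A loss could escape by being linear on the range of the bulk scores. We prevent this by letting the label noise vary continuously over the bulk, so that such a loss has a different descent direction.

The hinge loss has a kink at the target value, and it charges for the perturbation at first order.

\begin{theorem}\label{thm:svm}
Let $s\ge1$.
\begin{itemize}
\item[(a)] For every $\gamma\ge1/2$ there is a hinge problem with $\mu_i\le(5/i)^{2\gamma}$ and the following property. For every $q$ and every $Cs\le n\le\infty$, with probability at least $3/4$, every RFF estimator $\tilde f$ for the hinge loss has
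\[
\cE(\tilde f)\ge c\,s^{-\gamma}.
\]
\item[(b)] There is a hinge problem with $\operatorname{rank}L\le5$ on which, for plain RFF, the same holds with the bound $c/\sqrt s$ for every $C\le n\le\infty$.
\end{itemize}
\end{theorem}

In part (b) the sample size need not grow with $s$. Consequently the plain RFF SVM needs $\Omega(n)$ features to guarantee classification error $O(1/\sqrt n)$, and $\Omega(n^2)$ features to guarantee $O(1/n)$.

The kernels in these two theorems are trigonometric polynomials. The next result shows that the effect also occurs for the most common kernel.

\begin{theorem}\label{thm:gauss}
Let $l$ be the hinge or the logistic loss, let $s\ge C$, and let $k(x,x')=e^{-|x-x'|^2/2}$ in dimension at least $Cs$. There is a hinge or logistic problem, respectively, with the number $10$ in A.3 replaced by an absolute constant, such that the following holds. For plain RFF and $n=\infty$, with probability at least $3/4$, every RFF estimator for $l$ has $\cE(\tilde f)\ge s^{-\nu/2}/10$.
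\end{theorem}

\subsubsection{Comparison with Existing Results}
\citet{ltos21} and \citet{li21} obtain the rate $O(1/n)$ for finite rank kernels from order $n^2$ plain features when $r=1/2$. Theorem~\ref{thm:svm}(b) shows that this count is necessary. \citet{sun18} prove upper bounds on the classification error of the leverage weighted SVM under Massart noise, and Theorem~\ref{thm:svm}(a) limits what any such sampling scheme can achieve. The lower bounds of \citet{bach17} and \citet{avron17} concern the approximation of functions or of Gram matrices. Such bounds cannot give our theorems, because here the span of the features contains an excellent classifier.

It is well known that convex surrogates can miss a good linear classifier. \citet{long10} show this under random label noise, \citet{bendavid12} in the agnostic setting, and \citet{dgt19} under Massart noise with a margin. \citet{dktz20} give one distribution with adversarial noise that is bad for all monotone convex losses. We owe to this line of work the idea of making some examples too expensive for a convex loss to classify. In those examples the linear model is misspecified for the surrogate, and the failure occurs with the exact linear kernel. In ours, the exact kernel with the appropriate loss returns the Bayes classifier at $n=\infty$. The failure is caused by sampling the features, and we obtain its sharp order in $s$. That random perturbations of the features act as a regularizer goes back to \citet{bishop95}; \citet{jacot20} establish this for random feature ridge regression.

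\subsection{Matching Upper Bounds and the Regularity Condition}
For $0<\varepsilon\le1/2$ and $R\ge11$, define
\[
\Lambda=\min\big\{1/\varepsilon,\ R^{2/(2r-1)}\big\},
\]
where the second entry is infinite if $r=1/2$.

\begin{theorem}\label{thm:upper}
Consider a hinge or logistic problem and plain RFF. Each of the following holds with probability at least $3/4$.
\begin{itemize}
\item[(a)] If $\lambda=c_r/\Lambda$, $s\ge C_r(\Lambda^{2/\nu}+\log(1/\varepsilon))$ and $n\ge C_r\Lambda^3$, then the estimator $\tilde f^\lambda$ for the corresponding loss has $\cE(\tilde f^\lambda)\le\varepsilon$.
\item[(b)] Let $\hat\beta$ minimize the number of training errors of $\sign f_\beta$ over a minimal $1/40$-net of the ball $\{|\beta|\le100\}$. Then $\cE(\sign f_{\hat\beta})\le C(e^{-cs}+s/n)$.
\end{itemize}
\end{theorem}

Part (b) applies the classical fact that sampling preserves margins \citep{schapire98,balcan06}, and we include it as a benchmark. With $s$ a suitable multiple of $\log n$, it gives the rate $O(\log n/n)$ by a search over $n^{O(1)}$ candidates. To guarantee this rate with plain RFF, $M$-Lipschitz convex losses need $\Omega(n/\log n)$ features by Theorem~\ref{thm:all}(b). The SVM needs $\Omega(n^2/\log^2n)$ by Theorem~\ref{thm:svm}(b).

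The exponents for $\gamma>1/2$ are sharp as well. If $\mu_i\le(5/i)^{2\gamma}$, then $d_\lambda=O(\lambda^{-1/(2\gamma)})$. By Section~\ref{sec:lev}, leverage weighted RFF approximates $\fH$ within $O((\log s/s)^\gamma)$. By \eqref{eq:compare} below, the population risk minimizer over a large enough ball then has $\cE=O((\log s/s)^{\nu\gamma})$.

The next result identifies two things that regularity cannot improve.

\begin{prop}\label{prop:risk}
For all $s\ge1$ and $\gamma\ge1/2$ there is a pair $(k,P)$ with $\mu_i\le(5/i)^{2\gamma}$ that is both a hinge and a logistic problem, with $R=11$ for every $r\in[1/2,1]$, and has the following properties for every $q$ and every draw of the features.
\begin{itemize}
\item[(a)] Every $f\in\tH$ has excess hinge risk at least $s^{-\gamma}/24$.
\item[(b)] If $\gamma=1/2$, every function of the $s$ features has $\cE\ge4^{-s}/20$.
\end{itemize}
\end{prop}

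Define the \emph{feature complexity} of a method as the least $s$ such that, on every problem with parameters $r$ and $R$, some $q$ and some tuning give $\cE\le\varepsilon$ with probability at least $3/4$ at $n=\infty$.

\begin{cor}\label{cor:count}
Up to factors depending only on $r$, the feature complexity is
\begin{itemize}
\item[(i)] $\log(1/\varepsilon)$ for the best linear classifier, on hinge or logistic problems;
\item[(ii)] $\Lambda+\log(1/\varepsilon)$ for logistic regression on logistic problems, and the same if the best calibrated convex loss may be chosen for each problem;
\item[(iii)] $\Lambda^2+\log(1/\varepsilon)$ for the SVM on hinge problems.
\end{itemize}
\end{cor}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds, and Proposition~\ref{prop:risk}(b) gives the logarithmic lower bound. Let $s\le c_r\Lambda^{2/\nu}$, and take the problem of Theorem~\ref{thm:all}(a) or~\ref{thm:svm}(a) with $\gamma=1/2$. Its rare points have mass of order $s^{-\nu/2}$. By Lemma~\ref{lem:valid}, it satisfies A.3 with $\|g\|_{L_2(P_x)}\le\sqrt{10}\,(Cs^{\nu/2})^{r-1/2}$. For small $c_r$ this is at most $R$, and the error bound $cs^{-\nu/2}$ exceeds $\varepsilon$.
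\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|c}
\hline
\textsc{method}&\textsc{criterion}&\textsc{this work}&\textsc{claimed in \citet{li21}}\\\hline
SVM&hinge risk&$\Theta(\varepsilon^{-2})$&$\tilde O(\varepsilon^{-1/r})$\\
SVM&classification error&$\Theta(\Lambda^2+\log(1/\varepsilon))$&$\tilde O(\varepsilon^{-1/r})$\\
logistic regression&classification error&$\Theta(\Lambda+\log(1/\varepsilon))$&$\tilde O(\varepsilon^{-1/r})$\\
best convex loss&classification error&$\Theta(\Lambda+\log(1/\varepsilon))$&--\\
best linear classifier&classification error&$\Theta(\log(1/\varepsilon))$&--\\\hline
\end{tabular}
\caption{Features needed for accuracy $\varepsilon$ with unlimited data and no assumption on the spectrum. The last column suppresses $R$ and passes from surrogate risk to classification error by \eqref{eq:compare}. The upper bound in the first row is the usual Monte Carlo bound \citep{rr08}.}\label{tab}
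\end{table}

\subsubsection{Comparison with Existing Results}
Theorem~1 of \citet{li21} bounds the excess risk by $O(R\lambda^r+1/\sqrt n)$. As $n\to\infty$, this would give $O((\log s/s)^r)$ for plain RFF, and $O((\log s/s)^{2\gamma r})$ for leverage weighted RFF when $\gamma>1/2$. Both contradict Proposition~\ref{prop:risk}(a) for every $r>1/2$. Using scalar features $\sqrt2\cos(\langle v,x\rangle+\text{phase})$ makes no difference, since their span lies in $\tH$.

The gap is in the proof of Theorem~3 of that paper, on which its Theorem~2 also relies. With $A=(L+\lambda)^{-1/2}$ and $\|E\|\le1/2$, it uses $\|A(I+E)^{-1}Af\|\le2\|A^2f\|$, which can fail when $A$ and $E$ do not commute. The valid bound $2\|A\|\,\|Af\|$ recovers the case $r=1/2$. For the squared loss, \citet{dlm24} found a similar saturation of the approximation error at $r=1/2$, under a concentration assumption on the eigenfunctions.

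Exponential convergence of the classification error under Massart noise originates with \citet{kb05}. \citet{yashima21} prove it for random features with smooth losses, under an interpolation inequality and once $s$ exceeds a problem-dependent threshold. \citet{yamasaki21} treat optimized features. Theorem~\ref{thm:upper}(a) follows the same strategy of comparing scores pointwise. It needs no interpolation inequality and covers the hinge loss, and Corollary~\ref{cor:count} shows that its thresholds are optimal.

\section{Conclusion}
On well-specified problems with Massart noise, convex risk minimization needs exponentially more random Fourier features than a good linear classifier does. Changing the loss, the regularization or the sampling distribution does not remove the gap. Regularity removes it only beyond $R^{2/(2r-1)}$ features, or the square of this number for the SVM.

Our bounds are worst-case statements, and the hard problem depends on $s$. We have not optimized the constants or the sample sizes in Theorems~\ref{thm:all}(a) and~\ref{thm:upper}(a). We do not know whether the Gaussian kernel admits a single problem that is hard for all convex losses. The search in Theorem~\ref{thm:upper}(b) is polynomial but impractical, and a practical replacement would be valuable.

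\appendix
\section{Notation \& Basic Bounds}
We write $|\cdot|$ for Euclidean length, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for norms of random variables, and $e_0,e_1,\dots$ for coordinate vectors. The one-sided derivatives of $l$ are $l'_\pm$. Its derivative at $u$ in the direction $a$ is $l'(u;a)=l'_+(u)a_+-l'_-(u)a_-$.

Consider a hinge or logistic problem with its own loss. With $a=|u-\fH(x)|$,
\begin{equation}\label{eq:growth}
c\,\frac{a^\nu}{(1+a)^{\nu-1}}\le\E\big[l(yu)-l(y\fH(x))\mid x\big]\le a^\nu .
\end{equation}
Indeed, the conditional hinge risk is piecewise linear, with slopes of magnitude $\eta$, $|2\eta-1|$ and $1-\eta$, all in $[1/40,1]$. The conditional logistic risk is convex, with second derivative at most $1/4$ everywhere and at least $c$ for $a\le1$.

Let $\cR(f)=\E l(yf)-\E l(y\fH)$. By A.4 we have $b\fH\ge1/10$, so \eqref{eq:growth} gives
\begin{equation}\label{eq:compare}
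c\,\cE(f)\le\cR(f)\le\|f-\fH\|_2^\nu,\qquad\|f-\fH\|_2^2\le C(1+\|f\|_\infty)\,\cR(f).
\end{equation}

\section{Construction of the Hard Problems}
On points $x=(x_0,\dots,x_N)$ we use the kernel
\[
k(x,x')=\tfrac12\cos(x_0-x_0')+\tfrac12\sum_{j=1}^N\pi_j\cos(x_j-x_j'),
\]
whose spectral measure is supported on $e_0,\dots,e_N$. A \emph{design} specifies $N$, the probabilities $\pi_j$, weights $\omega_j$, a symmetric random vector $\xi\in[-1,1]^N$ and a number $\delta\le1$.
\begin{itemize}
\item \emph{Design I}, used for parts (a). Let $N=2s$, $\pi_j=\omega_j=1/N$, $\sigma=s^{1/2-\gamma}$ and $\delta=s^{-\gamma}/3$. The vector $\xi$ is uniform on the elements of $\{-\sigma,\sigma\}^N$ with sum zero.
\item \emph{Design II}, used for parts (b). Let $N=2$, $\pi_2=1-\pi_1=1/(10s)$, $\delta=s^{-1/2}$ and $\omega=(1,\delta)/(1+\delta)$. The vector $\xi$ is uniform on $\pm(\delta,-1)$.
\end{itemize}
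In both designs $\sum\omega_j=1$ and $\sum\omega_j\xi_j=0$.

Let $z$ be a uniform sign and let $0<\rho\le1/2$. With probability $1-\rho$, the point $x$ lies in the \emph{bulk} $B$. There $x_j=\arcsin\xi_j$ for $j\ge1$ and $(\cos x_0,\sin x_0)=z(\cos t,\sin t)$, where $z,t,\xi$ are independent. With probability $\rho$, the point is \emph{rare}, and $x_j=z\pi/2$ for all $j\ge1$. There are two variants.
\begin{itemize}
\item \emph{Variant L.} The angle $t$ is uniform on $I=[\pi/6,\pi/2]$. At rare points, $x_0$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$ and independent of $z$.
\item \emph{Variant H.} The angle is $t=\pi/2$. At rare points, $x_0=-z\pi/2$.
\end{itemize}
The function $G=\sum_{j\ge1}\omega_j\sin x_j$ vanishes on the bulk and equals $z$ at rare points. We define the labels by
\[
\fH=\sin x_0+2G,\qquad\eta=1/(1+e^{-\fH}).
\]
Then $1/2\le z\fH\le3$. Hence $b=z$, A.4 holds, and $|2\eta-1|\ge1/5$. In Variant H we have $\fH=z$. For $j\ge1$, the function $\cos x_j$ is almost surely a constant multiple of $\one_B$.

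\begin{lma}\label{lem:valid}
Both variants are logistic problems, and Variant H is also a hinge problem. In Design II, $\operatorname{rank}L\le5$. In Design I, $\mu_i\le(5/i)^{2\gamma}$, and A.3 holds for every $r\in[1/2,1]$ with $R=\sqrt{10}\,(C/\rho)^{r-1/2}$. In Design I with Variant H and $\rho=1/2$, it holds with $R=11$.
\end{lma}
\begin{proof}
We have $\|\fH\|_{\cH}^2=2+8\sum\omega_j^2/\pi_j$. This equals $10$ in Design I and is at most $2+8(10/9+10)<100$ in Design II. In Design II the range of $L$ is spanned by $\cos x_0$, $\sin x_0$, $\one_B$, $\sin x_1$ and $\sin x_2$.

In Design I, $\sin x_j=G+\xi_j\one_B$ and $\sum\xi_j=0$. Thus $L$ is the sum of an operator of rank at most $4$ and the operator $\frac1{2N}\sum_j(\xi_j\one_B)\otimes(\xi_j\one_B)$. The covariance matrix of $\xi$ has rank $N-1$ and norm $\sigma^2N/(N-1)$. Hence $\mu_i\le s^{-2\gamma}$ for $i\ge5$, and $\mu_i=0$ for $i>2s+3$. Since $2s+3\le5s$ and $\mu_1\le1$, the eigenvalue bound follows.

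Put $g=4G/\rho+zg_0(t)\one_B/(1-\rho)$. In Variant H take $g_0=6$. In Variant L take the linear combination $g_0$ of $\cos t$ and $\sin t$ with $\E[g_0\cos t]=0$ and $\E[g_0\sin t]=2$. In both cases $g$ is orthogonal to every $\cos x_j$, while $\langle g,\sin x_0\rangle=2$ and $\langle g,\sin x_j\rangle=4$ for $j\ge1$. Therefore $Lg=\fH$ and $\|g\|_2^2\le C/\rho$. H\"older's inequality in the eigenbasis gives
\[
\|L^{-r}\fH\|_2\le\|L^{-1}\fH\|_2^{2r-1}\|L^{-1/2}\fH\|_2^{2-2r}\le\sqrt{10}\,(C/\rho)^{r-1/2}.
\]
In Variant H with $\rho=1/2$ we have $\|g\|_2^2=104$, and $\fH=L^r(L^{1-r}g)$ with $\|L\|\le1$.
\end{proof}

The sampled kernel is $\sum_{j\ge0}\tilde p_j\cos(x_j-x_j')$, where $\tilde p_j$ is the total importance weight of the draws of $e_j$, divided by $s$. Let $S=\{j\ge1:\tilde p_j>0\}$. Every $f\in\tH$ has the form
\begin{gather*}
f=\alpha_1\cos x_0+\alpha_2\sin x_0+\sum_{j\in S}(\theta_j\sin x_j+\theta_j'\cos x_j),\\
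\|f\|_{\tH}^2=\frac{|\alpha|^2}{\tilde p_0}+\sum_{j\in S}\frac{\theta_j^2+\theta_j'^2}{\tilde p_j},
\end{gather*}
where the terms with $\alpha$ are absent if $\tilde p_0=0$. Put $\bar\theta=\sum\theta_j$ and $Z=\sum\theta_j\xi_j$. For some constant $o$,
\begin{equation}\label{eq:form}
f=\begin{cases}F(z,t)+Z&\text{on the bulk, where }F(z,t)=z(\alpha_1\cos t+\alpha_2\sin t)+o,\\
\alpha_1\cos x_0+\alpha_2\sin x_0+\bar\theta z&\text{at rare points.}\end{cases}
\end{equation}

\begin{lma}\label{lem:features}
Consider Design I with any $q$, or Design II with $q=p$. With probability at least $0.89$, the following hold for all $f\in\tH$.
\begin{itemize}
\item[(i)] $\sum_{j\ge1}\tilde p_j\le10$, and hence $\sum_{j\in S}\theta_j^2/\tilde p_j\ge\bar\theta^2/10$.
\item[(ii)] Either $\tilde p_0=0$ or $\tilde p_0\ge1/40$.
\item[(iii)] $\E|Z|\ge\delta|\bar\theta|$, $\|Z\|_2\le4\,\E|Z|$ and $\|Z\|_\infty\le3\sqrt s\,\E|Z|$. In Design II, moreover, $|Z|=\delta|\bar\theta|$.
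\end{itemize}
In Design I, (iii) holds for every draw.
\end{lma}
\begin{proof}
The sum in (i) has mean $1/2$, so it exceeds $10$ with probability at most $0.05$, and never when $q=p$. The second claim in (i) is the Cauchy--Schwarz inequality.

We have $\tilde p_0=K/(2m)$, where $K$ is binomial with mean $m=sq(\{e_0\})$. Failure of (ii) means $1\le K<m/20$, which forces $m>20$. By Chebyshev's inequality its probability is at most $1/(0.95^2m)<0.06$.

In Design II, $e_2$ is drawn with probability at most $0.05$. Otherwise $|Z|=\delta|\bar\theta|$, and (iii) follows.

In Design I, generate $\xi$ by choosing a uniform perfect matching of $\{1,\dots,N\}$ and giving each pair the values $\pm(\sigma,-\sigma)$ with independent signs. Let $T\le|\theta|^2$ be the sum of $\theta_j^2$ over those $j\in S$ whose partner lies outside $S$. Since $|S|\le s$, we have $\E T\ge|\theta|^2/2$. For $\theta\ne0$, Lemma~\ref{lem:tools}(c) applied conditionally on the matching gives
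\[
\E|Z|\ge\frac\sigma{\sqrt2}\,\E\sqrt T\ge\frac{\sigma\,\E T}{\sqrt2\,|\theta|}\ge\frac{\sigma|\theta|}{2\sqrt2}.
\]
Now (iii) follows from $\sum|\theta_j|\le\sqrt s\,|\theta|$ and $\E Z^2\le2\sigma^2|\theta|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}
Use Variant L with $\rho=c_0\delta^2$, where $c_0$ is a small absolute constant fixed in Step~4. Work on the event of Lemma~\ref{lem:features}. Let $l$ satisfy A.2, and let $f\in\tH$ have $\cE(f)<\rho/40$, so that $P(zf\le0)<\rho/8$. We find a direction $h\in\tH$ in which both the norm and the empirical risk of $f$ strictly decrease. Then $f$ is not an RFF estimator, which proves the theorem.

\paragraph{Step 1: consequences of a small error.}
Each of the eight rare points has mass $\rho/8$, so all are classified correctly. By \eqref{eq:form}, $\bar\theta>\max(|\alpha_1|,|\alpha_2|)$. Replace $f$ by $f/\bar\theta$ and $l(u)$ by $l(\bar\theta u)/(\bar\theta|l'(0)|)$. This preserves $M$ and the property of being an RFF estimator. We may therefore assume
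\[
\bar\theta=1,\qquad|\alpha|\le\sqrt2,\qquad l'(0)=-1 .
\]
For each sign $z$ there is $t_z\in I$ with $zF(z,t_z)>0$. Otherwise the symmetry of $Z$ would give $P(zf\le0)\ge(1-\rho)/4$. So $F$ takes both signs. It follows that $\alpha\ne0$, $\tilde p_0\ge1/40$, $|o|\le\sqrt2$ and $|F|\le3$.

By Lemma~\ref{lem:features}(iii) and the Paley--Zygmund inequality, $|Z|\ge\E|Z|/2$ with probability at least $1/64$. If $\E|Z|>6$, this gives $P(zf\le0)\ge(1-\rho)/128$, a contradiction. Hence $\|Z\|_\infty\le18\sqrt s$.

\paragraph{Step 2: the direction.}
On the bulk, $y=z$ with probability $\eta_t=1/(1+e^{-\sin t})$, independently of $\xi$. By the intermediate value theorem there is $t_*\in I$ with $\E[\eta_t\sin(t-t_*)]=0$. Since $1-\eta_t=\eta_te^{-\sin t}$ and $\sin t$ increases on $I$, the absolute constant
\[
\zeta:=-\E[(1-\eta_t)\sin(t-t_*)]=\E\big[\eta_t(e^{-\sin t_*}-e^{-\sin t})\sin(t-t_*)\big]
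\]
is positive. With $U=\sin(x_0-t_*)$ and $\kappa=10^{-3}$, define
\[
h=-\sum_{j\in S}\theta_j\sin x_j+\kappa\delta^2U\ \in\tH .
\]
Lemma~\ref{lem:features} gives $\langle f,h\rangle_{\tH}\le-1/10+40\sqrt2\,\kappa<0$. So the norm decreases along $h$.

\paragraph{Step 3: the risk on the bulk.}
In this step all expectations are conditional on the bulk. Let $w=-l'_+$. This function is nonincreasing and locally bounded, and $w\ge1$ on $(-\infty,0]$. Since $\alpha\ne0$, the variable $yf$ has no atoms, so $l$ is almost surely differentiable at $yf$. The derivative of the risk along $h$ is therefore
\begin{equation}\label{eq:deriv}
\E\,l'(yf;yh)=\E[w(yF+yZ)\,yZ]-\kappa\delta^2\,\E[w(yF+yZ)\,yU].
\end{equation}
For $a\ge0$ let $V(a)=\E[w(yF-a)-w(yF+a)]$, which is nonnegative and nondecreasing. Put $\Gamma=\frac12\E[|Z|V(|Z|)]\ge0$. The variable $yZ$ is symmetric and independent of $(z,t,y)$. Hence
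\begin{equation}\label{eq:gamma}
\E[w(yF+yZ)\,yZ]=-\Gamma,\qquad\E|w(yF+yZ)-w(yF)|=\tfrac12\E V(|Z|)\le\Gamma/\delta .
\end{equation}
The last step uses $\E|Z|\ge\delta$ and the fact that $|Z|$ and $V(|Z|)$ are nonnegatively correlated.

Let $D$ be the largest, over the four pairs $(z,y)$, of the oscillation of $t\mapsto w(yF(z,t))$ on $I$. We claim that
\begin{equation}\label{eq:osc}
D\le48\,\Gamma/\delta^2 .
\end{equation}
Fix a pair attaining $D$ and put $\varphi(t)=yF(z,t)$. Given $t$, this pair has probability at least $1/(2+2e)\ge1/8$. The function $\varphi$ is $\sqrt2$-Lipschitz, and $\sqrt2\,|I|\le2$. So for every $u\in\varphi(I)$, the event $|\varphi(t)-u|<a$ has probability at least $\min(a/2,1)\ge a/(2+a)$ for uniform $t$. The nonnegative measure $l''=-dw$ gives mass at least $D$ to the interval $\varphi(I)$. By Fubini's theorem,
\[
V(a)\ge\frac18\int_{\varphi(I)}\Pr\nolimits_t\big(|\varphi(t)-u|<a\big)\,l''(du)\ge\frac D8\cdot\frac a{2+a}.
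\]
The function $a^2/(2+a)$ is convex and increasing. Jensen's inequality now gives $\Gamma\ge\frac D{16}\cdot\frac{\delta^2}{2+\delta}$, which proves \eqref{eq:osc}.

On the bulk $yU=yz\sin(t-t_*)$. Replacing $F(z,t)$ by $F(z,t_z)$ changes $w(yF)$ by at most $D$. After this replacement, the labels $y=z$ contribute zero to $\E[w(yF)\,yU]$, by the choice of $t_*$. Hence
\begin{equation}\label{eq:drift}
\E[w(yF)\,yU]\ge\zeta\,\E\,w\big(-zF(z,t_z)\big)-D\ge\zeta-D .
\end{equation}
Combining \eqref{eq:deriv}--\eqref{eq:drift}, we obtain
\[
\E\,l'(yf;yh)\le-\Gamma-\kappa\delta^2(\zeta-D-\Gamma/\delta)\le-(1-49\kappa)\Gamma-\kappa\zeta\delta^2\le-\kappa\zeta\delta^2 .
\]

\paragraph{Step 4: the rare points.}
At a rare point, $zf>0$ and $-2\le zh<0$. If $y=z$, then $l'_-(yf)\ge-1$, so $l'(yf;yh)\le2$. If $y=-z$, then $l'_+(yf)\le-1$, so $l'(yf;yh)<0$. Take $c_0=\kappa\zeta/400$. The derivative of the population risk along $h$ is at most $-\kappa\zeta\delta^2/2+2\rho<0$. This settles the case $n=\infty$.

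\paragraph{Step 5: finite samples.}
By Markov's inequality, with probability at least $0.95$ the rare points have empirical mass at most $20\rho$. They then contribute at most $40\rho=\kappa\zeta\delta^2/10$ to the empirical derivative.

Consider the sets $\{(x,y):x\in B,\ yf_1(x)\in J,\ yf_2(x)>a\}$, where $f_1,f_2\in\cH$, $J$ is a half-line or $\R$, and $a\in\R$. Since $\dim\cH=2N+2$, they form a class of VC dimension $O(N)$. By Lemma~\ref{lem:tools}(b), with probability at least $0.95$ all their empirical masses are within $C\sqrt{N/n}$ of their probabilities. Write the monotone functions $l'_\pm$, which are bounded by $M$, and the functions $(yh)_\pm$ as integrals of indicators of their level sets. This gives, simultaneously for all $f$, $h$ and $l$,
\[
\big|(\E_n-\E)[\one_B\,l'(yf;yh)]\big|\le CM\|h\one_B\|_\infty\sqrt{N/n}.
\]
We have $\|h\one_B\|_\infty\le19\sqrt s$ in Design I and $\|h\one_B\|_\infty\le2\delta$ in Design II. For the stated sample sizes the deviation is at most $\kappa\zeta\delta^2/10$, so the empirical derivative is negative. All the events used hold together with probability at least $0.79$.\qed

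\section{Proof of Theorem~\ref{thm:svm}}
Use Variant H with $\rho=c_0\delta$ for a small absolute constant $c_0$, and condition on features satisfying Lemma~\ref{lem:features}. Here $\cos x_0=0$ almost surely. Suppose that $f\in\tH$ has $\cE(f)<\rho/10$. Both rare points are then classified correctly, so $\bar\theta>\alpha_2$. As in Step~1 above, $zF=\alpha_2+zo$ is positive for both signs $z$. Hence $\alpha_2>0$ and $\tilde p_0\ge1/40$.

Put $A=\sqrt{\tilde p_0}\,\|f\|_{\tH}$. Lemma~\ref{lem:features}(i) gives $A^2\ge\alpha_2^2+\bar\theta^2/400$. Therefore $A-\alpha_2\ge A/802$ and $\bar\theta\le20A$. The function $f_1=\min(A,1)\sin x_0$ has norm at most $\|f\|_{\tH}$. We show that it has smaller empirical risk than $f$.

\paragraph{Case $A\le1$.}
The hinge loss satisfies $l(u)\ge1-u$, with equality for $u\le1$. So it suffices to show that $\E_n[y(f_1-f)]>0$. For small $c_0$,
\[
\E[y(f_1-f)]=\tanh(1/2)\big[(1-2\rho)(A-\alpha_2)-\rho\bar\theta\big]\ge cA .
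\]
Let $\Phi=y\big(\sin x_0,(\sqrt{\tilde p_j}\,\psi_{e_j})_{j\in S}\big)$, so that $|\Phi|^2\le11$. We can write $y(f_1-f)=\beta^\top\Phi$ with $|\beta|^2\le A^2+\|f\|_{\tH}^2\le41A^2$. With probability at least $0.97$ we have $|(\E_n-\E)\Phi|\le C/\sqrt n$. The claim follows once $n$ exceeds an absolute constant.

\paragraph{Case $A>1$.}
Now $f_1=z$ on the bulk. Let $\mathcal U$ be the span of $1$, $z$ and $(\xi_j)_{j\in S}$, with norms taken conditionally on the bulk. For $u=az+o+Z\in\mathcal U$, symmetry gives $\|u\|_1\ge\max(|a|,|o|,\E|Z|)$. By Lemma~\ref{lem:features}(iii), $\|u\|_2\le6\|u\|_1$ on $\mathcal U$, and
\[
\|f-z\|_1\ge\max(|\alpha_2-1|,\delta\alpha_2)\ge\delta/2 .
\]
Define $\Psi(u)=\E_n[\one_B(l(y(z+u))-l(yz))]$. Labels are flipped with probability $1/(1+e)$, so all slopes of the conditional risk have magnitude at least $1/4$. Thus $\Psi(u)$ has mean at least $\|u\|_1/8$.

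Apply Lemma~\ref{lem:tools}(a) in an orthonormal basis of $\mathcal U$. With probability at least $0.97$, $\Psi$ is within $C\delta\sqrt{\dim\mathcal U/n}$ of its mean on the whole ball $\|u\|_2\le3\delta$. If $n\ge C\dim\mathcal U$, it follows that $\Psi(u)\ge\delta/32$ whenever $\|u\|_1=\delta/2$. Since $\Psi$ is convex and $\Psi(0)=0$, this extends to $\|u\|_1\ge\delta/2$.

At rare points $l(yf_1)\le2$ and $l(yf)\ge0$. Their empirical mass is at most $20\rho$ with probability at least $0.95$. Hence
\[
\E_nl(yf)-\E_nl(yf_1)\ge\delta/32-40\rho>0 .
\]
Finally, $\dim\mathcal U\le s+2$ in Design I and $\dim\mathcal U\le4$ in Design II. The events used do not depend on $f$, and they hold together with probability at least $0.78$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}
Work in $\R^{N+1}$ with $N\ge Cs$. Let $\rho=s^{-\nu/2}$, and let $\tau>0$ be an absolute constant fixed at the end. Take a uniform sign $z$. With probability $1-\rho$ let $x=z(e_0+e_j)$, with $j$ uniform in $\{1,\dots,N\}$. With probability $\rho$ let $x=-z(1+\tau)e_0$. The label is $z$, flipped with probability $1/(1+e)$. Both the Bayes classifier and the log-odds equal $z$.

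\paragraph{The problem is well specified.}
For a standard Gaussian frequency $v$, put
\[
A_1=\frac1N\sum_{j=1}^N\sin\langle v,e_0+e_j\rangle,\qquad A_2=\sin\langle v,(1+\tau)e_0\rangle .
\]
For $a$ in their span, the function $\E_v[a(v)\sin\langle v,x\rangle]$ is odd. It equals $\E[aA_1]$ at every $e_0+e_j$, and $\E[aA_2]$ at $(1+\tau)e_0$. Conditioning on $\langle v,e_0\rangle$ shows that the Gram matrix of $(A_1,A_2)$ dominates that of $(e^{-1/2}\sin\langle v,e_0\rangle,A_2)$. The latter is positive definite and depends only on $\tau$. So the values $(1,-1)$ are attained with a norm bounded in terms of $\tau$ alone.

\paragraph{The features.}
Write $v_{ij}=\langle v_i,e_j\rangle$. For $\beta\in\R^s$, let $g_\beta=s^{-1/2}\sum_i\beta_i\sin\langle v_i,x\rangle$. Then
\[
g_\beta(e_0+e_j)=m_\beta+\beta^\top\chi_j,\qquad m_\beta=e^{-1/2}g_\beta(e_0),
\]
where $\chi_j=s^{-1/2}\big(\sin(v_{i0}+v_{ij})-e^{-1/2}\sin v_{i0}\big)_{i\le s}$. Given $(v_{i0})_i$, the vectors $\chi_j$ are independent and identically distributed. Their coordinates are independent, centered and bounded by $2/\sqrt s$, with variances in $[0.19/s,1/s]$. Comparing second and fourth moments gives $\E|\beta^\top\chi_j|\ge2c_1|\beta|/\sqrt s$ for an absolute $c_1\in(0,1)$.

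Let $\beta^\circ$ be the multiple of $(\sin v_{i0})_i$ with $m_{\beta^\circ}=1$. If $s$ and $N/s$ are large enough, then with probability at least $3/4$,
\begin{gather}
\frac1N\sum_j|\beta^\top\chi_j|\ge\frac{c_1|\beta|}{\sqrt s}\quad\text{for all }\beta,\qquad\Big|\frac1N\sum_j\chi_j\Big|\le\frac{c_1}{2\sqrt s},\label{eq:g1}\\
\frac1s\sum_iv_{i0}^2\le4,\qquad|\beta^\circ|\le3,\qquad\frac1N\sum_j(\chi_j^\top\beta^\circ)^2\le\frac Cs.\label{eq:g2}
\end{gather}
The first bound follows from Lemma~\ref{lem:tools}(a). The others follow from the inequalities of Markov and Chebyshev, using $\E\sin^2v_{i0}>1/3$ and $\sqrt{3e}<3$. None of these constants depends on $\tau$.

\paragraph{Comparison.}
Suppose that $f\in\tH$ has $\cE(f)<\rho/10$, so that both rare points are classified correctly. Let $g_\beta$ be the odd part of $f$, with $|\beta|\le\|f\|_{\tH}$. The distribution is invariant under $(x,y)\mapsto(-x,-y)$, so by convexity $g_\beta$ has no larger risk than $f$. Also $g_\beta((1+\tau)e_0)<0$. Hence $\beta\ne0$, and by \eqref{eq:g2},
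\[
m_\beta\le e^{-1/2}\big(g_\beta(e_0)-g_\beta((1+\tau)e_0)\big)\le2\tau|\beta| .
\]
It remains to find a vector of length at most $|\beta|$ with smaller risk than $\beta$. Let $\Delta(u)$ be the conditional excess risk of the score $zu$. It is convex and $1$-Lipschitz, with minimum $\Delta(1)=0<\Delta(0)$. By \eqref{eq:growth} and \eqref{eq:g2}, $\cR(g_{\beta^\circ})\le Cs^{-\nu/2}$. Let $K\ge3$ be a constant and assume $s\ge K^2$.

Suppose first that $|\beta|>K$. For any real $a$, the two bounds in \eqref{eq:g1} give
\[
\frac1N\sum_j|a+\beta^\top\chi_j|\ge\max\Big(\frac{c_1|\beta|}{\sqrt s}-|a|,\ |a|-\frac{c_1|\beta|}{2\sqrt s}\Big)\ge\frac{c_1K}{4\sqrt s}.
\]
Take $a=m_\beta-1$ and apply Jensen's inequality to the convex lower bound in \eqref{eq:growth}. This yields $\cR(g_\beta)\ge cK^\nu s^{-\nu/2}$. Fix $K$ so large that this exceeds $\cR(g_{\beta^\circ})$. Then $\beta^\circ$ is the required vector.

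Suppose next that $|\beta|\le K$, and put $t=|\beta|/K$, so that $|t\beta^\circ|\le|\beta|$. By Jensen's inequality, the excess risk of $g_\beta$ conditional on the bulk is at least $\Delta(0)-(2\tau+s^{-1/2})Kt$. By convexity, that of $g_{t\beta^\circ}$ is at most $(1-t)\Delta(0)+Cts^{-\nu/2}$. At rare points the two scores differ by at most $2Kt$. With $\tau=\Delta(0)/(4K)$,
\[
\cR(g_\beta)-\cR(g_{t\beta^\circ})\ge t\Big[(1-\rho)\Big(\frac{\Delta(0)}2-\frac{K+C}{\sqrt s}\Big)-2K\rho\Big],
\]
which is positive once $s$ exceeds an absolute constant.\qed

\section{Proof of Theorem~\ref{thm:upper}}
Define $T:L_2(p;\R^2)\to L_2(P_x)$ by $Ta=\int a(v)^\top\psi_v\,p(dv)$, so that $L=TT^*$. Let $a$ be the solution of $Ta=\fH$ of least norm. By A.3, $\|a\|_{L_2(p)}\le10$. Put $\beta^\circ=(a(v_i)/\sqrt s)_i$ and $f^\circ=f_{\beta^\circ}$. With probability at least $0.96$,
\begin{equation}\label{eq:mc}
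|\beta^\circ|\le100,\qquad\|f^\circ-\fH\|_2\le100/\sqrt s,\qquad P_x(bf^\circ<1/20)\le Ce^{-cs}.
\end{equation}
The first two bounds follow from Markov's inequality, because $\E|\beta^\circ|^2\le100$ and $\E\|f^\circ-\fH\|_2^2\le100/s$.

For the third, split $a$ according to whether $|a(v)|>10^6$. The large part has $L_1(p)$ norm at most $10^{-4}$. With probability at least $0.99$, it therefore contributes at most $10^{-2}+10^{-4}<1/40$ to $|f^\circ(x)-\fH(x)|$, uniformly in $x$. For each $x$, Hoeffding's inequality shows that the bounded part contributes more than $1/40$ with probability at most $2e^{-cs}$. Integrate over $x$, apply Markov's inequality, and recall that $b\fH\ge1/10$.

\paragraph{Part (a).}
Write $\lambda=c_2/\Lambda$ with $c_2\le10^{-4}$, and let $\tilde\beta$ be the coefficient vector of $\tilde f^\lambda$. Comparison with $\beta=0$ gives $|\tilde\beta|\le\lambda^{-1/2}$, and $\beta^\circ$ lies in the same ball. By Lemma~\ref{lem:tools}(a), with probability at least $0.99$ the empirical and population risks differ by at most $C/\sqrt{\lambda n}$ on this ball. For $C_r$ large in terms of $c_2$, \eqref{eq:compare} and \eqref{eq:mc} then give $\cR(f^\circ)\le\lambda$ and
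\[
\cR(\tilde f^\lambda)+\lambda|\tilde\beta|^2\le\cR(f^\circ)+\lambda|\beta^\circ|^2+\frac C{\sqrt{\lambda n}}\le\lambda\big(|\beta^\circ|^2+10^{-4}\big).
\]
Thus $\cR(\tilde f^\lambda)\le C\lambda$ and $|\tilde\beta|^2\le|\beta^\circ|^2+10^{-4}$, where $C$ does not depend on $c_2$. If $\Lambda=1/\varepsilon$, then \eqref{eq:compare} gives $\cE(\tilde f^\lambda)\le\varepsilon$ for small $c_2$.

Otherwise $r>1/2$ and $R\lambda^{r-1/2}=c_2^{r-1/2}$. Split $\fH=L^rg$ according to whether the eigenvalues of $L$ are at least $\lambda$. This gives
\[
a=T^*g_1+a_2,\qquad\|g_1\|_2\le R\lambda^{r-1},\qquad\|a_2\|_{L_2(p)}\le R\lambda^{r-1/2}.
\]
Let $\beta^\circ=\beta^{(1)}+\beta^{(2)}$ be the corresponding decomposition. With probability at least $0.99$ we have $|\beta^{(2)}|\le10R\lambda^{r-1/2}$. Since $(T^*g_1)(v)=\int\psi_vg_1\,dP_x$, every $\beta$ satisfies $\beta^\top\beta^{(1)}=\langle f_\beta,g_1\rangle_{L_2(P_x)}$. Moreover $|\tilde\beta-\beta^\circ|\le C$, and $\|\tilde f^\lambda-f^\circ\|_2\le C\sqrt\lambda$ by \eqref{eq:compare}. Therefore
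\begin{align*}
|\tilde\beta-\beta^\circ|^2&=|\tilde\beta|^2-|\beta^\circ|^2-2\langle\tilde f^\lambda-f^\circ,g_1\rangle_{L_2(P_x)}-2(\tilde\beta-\beta^\circ)^\top\beta^{(2)}\\
&\le10^{-4}+Cc_2^{r-1/2}.
\end{align*}
For $c_2$ small in terms of $r$, this is below $1/400$. Then $\|\tilde f^\lambda-f^\circ\|_\infty<1/20$, and \eqref{eq:mc} gives $\cE(\tilde f^\lambda)\le Ce^{-cs}\le\varepsilon$.

\paragraph{Part (b).}
We set $\sign0=1$. The net has at most $e^{Cs}$ points, and by \eqref{eq:mc} the point nearest to $\beta^\circ$ has excess error at most $Ce^{-cs}$. For a classifier $\varphi$, the variable $\one\{\varphi\ne y\}-\one\{b\ne y\}$ has mean $\cE(\varphi)$. By A.4, its second moment is at most $20\,\cE(\varphi)$. By Bernstein's inequality and a union bound, with probability at least $0.99$ its empirical mean is within $\cE(\varphi)/2+Cs/n$ of $\cE(\varphi)$ for all classifiers from the net. Hence $\cE(\sign f_{\hat\beta})\le C(e^{-cs}+s/n)$.\qed

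\section{Proof of Proposition~\ref{prop:risk}}
Use Design I and Variant H with $\rho=1/2$. Lemma~\ref{lem:valid} verifies the assumptions.

(a) All slopes of the conditional hinge risk have magnitude at least $1/4$. By \eqref{eq:form} and Lemma~\ref{lem:features}(iii),
\[
\cR(f)\ge\tfrac14\E|f-z|\ge\tfrac18\Big[\max\big(|\alpha_2-1|,\delta|\bar\theta|\big)+|\bar\theta-\alpha_2-1|\Big].
\]
If $|\bar\theta|\ge1$, the bracket is at least $\delta$. Otherwise it is at least $|\bar\theta-2|\ge1$. So $\cR(f)\ge\delta/8=s^{-\gamma}/24$.

(b) Here $\sigma=1$. The bulk points with $z=1$ and $\xi_j=-1$ for all $j\in S$ have total mass at least $\frac14\binom{2s}s^{-1}\ge4^{-s}/4$. They have the same sampled features as the rare point with $z=-1$, which has mass $1/4$. Any function of the features misclassifies one of these two sets, and $|2\eta-1|\ge1/5$.\qed

\section{Standard Inequalities}
\begin{lma}\label{lem:tools}
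Let $\E_n$ denote the average over $n$ independent copies of a random element $X$.
\begin{itemize}
\item[(a)] (Symmetrization and contraction; \citealp[Theorem~4.12]{lt91}.) If $\Phi(X)$ is a random vector and each $\varphi(\cdot\,;X)$ is $1$-Lipschitz and vanishes at $0$, then
\[
\E\sup_{|\beta|\le1}\big|(\E_n-\E)\varphi(\beta^\top\Phi(X);X)\big|\le4\sqrt{\E|\Phi|^2/n}.
\]
\item[(b)] \citep[Theorem~8.3.23]{versh18} If a class of sets has VC dimension $m\ge1$, then $\E\sup_A|(\E_n-\E)\one_A|\le C\sqrt{m/n}$, where the supremum is over the class.
\item[(c)] \citep{szarek76} If $\epsilon_i$ are independent uniform signs, then $\E|\sum_i\epsilon_ia_i|\ge|a|/\sqrt2$ for every real vector $a$.
\end{itemize}
\end{lma}

\end{document}
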